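\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title[Sharp ordering conditions for Weibull-G minima]{Sharp conditions for the hazard rate ordering of smallest order statistics from Weibull-G and Gompertz--Makeham distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the minima of two samples of independent Weibull-G variables with common shape $\beta$ whose $2\times n$ parameter matrices are related by majorization. Datta and Gupta obtained the hazard rate order when $\beta\ge2$, the first three derivatives of the baseline odds function are nonnegative, and the two rows of parameters are similarly ordered along a chain of T-transforms. For the same baselines we prove the order for $\beta\ge1$, for every doubly stochastic transformation, and on an explicit region of matrices which, for $\beta>1$, admits oppositely ordered rows. The bound $\beta\ge1$ is sharp for this class of baselines. The main step shows that Weibull components are least favourable: a matrix for which all these comparisons hold in the Weibull case has the same property for every such baseline. If the baseline density is also positive at the origin, then the converse holds, the exact region for $n=2$ is obtained in closed form, and our region for general $n$ is the largest one that is valid for any number of components of each type. For the exponential baseline these ordering results hold for all $\beta>0$.
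\end{abstract}

\maketitle

\noindent MSC 60E15, 62N05, 90B25

\section{Introduction}

A series system fails with its first component, so its lifetime is the smallest order statistic $X_{1:n}=\min(X_1,\dots,X_n)$ of the component lifetimes. A standard question in reliability theory is whether such a system improves when the parameters of its components are made more alike. Majorization \cite{MOA} describes the change in the parameters, and stochastic orders \cite{SS} describe the improvement.

The Weibull-G family \cite{BSC} is a case of the T-X construction of Alzaatreh et al.\ \cite{ALF}. Given a baseline distribution function $F$ with odds function $w=F/(1-F)$, we write $X\sim W\text{-}G(\alpha,\beta,\gamma)$ if
\[
P(X>x)=\exp\{-\alpha\,w(\gamma x)^\beta\},\qquad x>0,\quad \alpha,\beta,\gamma>0.
\]
The choice $w(t)=t$ gives the Weibull distribution. We also consider the Gompertz--Makeham distribution $GM(\alpha,\beta,\lambda)$, whose hazard rate is $\lambda+\alpha e^{\beta x}$.

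For a scale family with baseline hazard rate $r$, Khaledi et al.\ \cite{KFK} ordered series systems under vector majorization when $t^2r'(t)$ is monotone. Two parameters can be varied together by chain majorization, as in Balakrishnan et al.\ \cite{BHM} and Fang and Balakrishnan \cite{FB}. Haidari et al.\ \cite{HPB} used weighted majorization for parallel systems, and Torrado \cite{T} recently obtained the usual stochastic order for general coherent systems under vector majorization. For Weibull-G minima, Chowdhury et al.\ \cite{CKM} proved the hazard rate order when one of the vectors $\underline\alpha,\underline\gamma$ is varied and the vectors are similarly ordered. Their result for $\underline\gamma$ needs $\beta\ge2$.

The closest work is that of Datta and Gupta \cite{DG}. Let $X_i\sim W\text{-}G(\alpha_i,\beta,\gamma_i)$ and $Y_i\sim W\text{-}G(\alpha_i^*,\beta,\gamma_i^*)$, and put
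\[
A=\begin{bmatrix}\alpha_1&\cdots&\alpha_n\\ \gamma_1&\cdots&\gamma_n\end{bmatrix},\qquad
A^*=\begin{bmatrix}\alpha_1^*&\cdots&\alpha_n^*\\ \gamma_1^*&\cdots&\gamma_n^*\end{bmatrix}.
\]
Their Theorems 1--3 give $X_{1:n}\ge_{hr}Y_{1:n}$ if $\beta\ge2$, $w',w'',w'''\ge0$, and $A$ is reached from $A^*$ by T-transforms, each applied to a matrix with similarly ordered rows (see Remark~\ref{rem:reading}). As far as we know, similar ordering has been assumed in all hazard rate comparisons of this type for the model, and no exact condition was known.

In this paper we replace these hypotheses by sharp ones. Suppose that $\beta\ge1$ and $w',w'',w'''\ge0$. We prove that $X_{1:n}\ge_{hr}Y_{1:n}$ whenever $A=A^*Q$ with $Q$ doubly stochastic and
\begin{equation}\label{eq:intro}
\frac{\alpha_i^*}{\alpha_j^*}\ \ge\ \frac{1-s^\beta}{\beta(1-s)}\qquad\text{for all $i,j$ with } s=\frac{\gamma_j^*}{\gamma_i^*}<1.
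\end{equation}
Similar ordering is \eqref{eq:intro} with $1$ on the right. For $\beta>1$ our bound is smaller than $1$, and for $\beta=2$ it is $(1+s)/2$. If in addition $w'(0+)>0$, we obtain the following exact statements.
\begin{enumerate}
\item For a single T-transform, the order holds if and only if $\sum\alpha_i\gamma_i^\beta\le\sum\alpha_i^*(\gamma_i^*)^\beta$ (Theorem~\ref{thm:one}). For $n=2$, the matrices $A^*$ for which it holds under every T-transform are found explicitly (Theorem~\ref{thm:two}).
\item For any $n$ and any $A^*$, the order holds for all $Q$ if and only if it does so for Weibull components of shape $\beta$ (Theorem~\ref{thm:main}).
\item Condition \eqref{eq:intro} is necessary if the order is to hold for any number of components of each type (Theorem~\ref{thm:region}).
\end{enumerate}
For the exponential baseline the same statements hold for every $\beta>0$, with a different bound in \eqref{eq:intro} when $\beta<1$. We also characterize the baselines for which our region is valid (Theorem~\ref{thm:base}). Finally, for $\beta<1$ no matrix with unequal scale parameters works for all the baselines of \cite{DG} (Theorem~\ref{thm:beta}).

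Section 2 contains definitions and lemmas. The Weibull-G results are in Section 3 and the Gompertz--Makeham results in Section 4. Section 5 concludes.

\section{Definitions}

Increasing and decreasing are meant in the weak sense, and $z_+=\max(z,0)$. Let $X$ and $Y$ be lifetimes with continuous hazard rates $r_X,r_Y$ on $(0,\infty)$. Then $X\ge_{st}Y$ if $P(X>x)\ge P(Y>x)$ for all $x$, and $X\ge_{hr}Y$ if $r_X\le r_Y$. The second order implies the first.

\subsection{Multivariate majorization}
A T-transform is a matrix $T^\lambda_{i,j}=\lambda I+(1-\lambda)\Pi_{i,j}$, where $0\le\lambda\le1$ and $\Pi_{i,j}$ interchanges coordinates $i$ and $j$. We write $A\prec A^*$ if $A=A^*Q$ for a doubly stochastic $Q$. We write $A\ll A^*$ (chain majorization) if $Q$ can be taken to be a finite product of T-transforms. For $n=2$ the two relations agree, and for $n\ge3$ the first is strictly weaker \cite[Chapter 15]{MOA}. All parameter matrices have positive entries.

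For $p>0$ and $c\ge0$ put
\[
M_p(A)=\sum_{i=1}^n\alpha_i\gamma_i^p,\qquad L_p(A,c)=\sum_{i=1}^n\alpha_i(\gamma_i^p-c)_+ .
\]
For $0<s<1$ put
\[
\kappa_p(s)=\frac{1-s^p}{p(1-s)}\quad(p\ge1),\qquad
\kappa_p(s)=\frac{p\,s^{p-1}(1-s)}{1-s^p}\quad(0<p\le1).
\]
We use two sets of $2\times n$ matrices:
\begin{align*}
P_n^p&=\{A^*:\ \alpha_i^*\ge\kappa_p(\gamma_j^*/\gamma_i^*)\,\alpha_j^*\ \text{ whenever }\gamma_i^*>\gamma_j^*\},\\
R_n^p&=\{A^*:\ M_p(A)\le M_p(A^*)\ \text{ for all }A\prec A^*\}.
\end{align*}
Since $\kappa_1=1$, the set $P_n^1$ is the set $P_n$ of matrices with similarly ordered rows used in \cite{DG}. For $p\ge1$, $\kappa_p(s)$ is the mean of $t^{p-1}$ over $[s,1]$. Hence $P_n^p$ increases with $p\geq1$, and it is strictly larger than $P_n$ when $p>1$ and $n\ge2$. A series system of Weibull components of shape $p$ has hazard rate $pM_p(A)x^{p-1}$. Thus $R_n^p$ consists of the matrices for which all comparisons hold in the Weibull case.

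\subsection{Conditions on the baseline}
Throughout, $F(0+)=0$, $0<F<1$ on $(0,\infty)$, and $F$ is three times differentiable there. Put
\[
H(t)=w(t)^\beta,\qquad \varphi(t)=tH'(t).
\]
For independent $X_i\sim W\text{-}G(\alpha_i,\beta,\gamma_i)$,
\begin{equation}\label{eq:haz}
-\log P(X_{1:n}>x)=\sum_i\alpha_iH(\gamma_ix),\qquad x\,r_{X_{1:n}}(x)=\sum_i\alpha_i\varphi(\gamma_ix).
\end{equation}
We say that $(C_p)$ holds if $\Phi(z)=\varphi(z^{1/p})$ is convex on $(0,\infty)$, or equivalently if
\begin{equation}\label{eq:Cp}
t\varphi''(t)\ge(p-1)\varphi'(t),\qquad t>0.
\end{equation}
Condition $(C_1)$ says that $t^2H''(t)$ is increasing, which is the type of condition used in \cite{KFK}.

Since $\int_0^1\varphi(t)\,dt/t=H(1)<\infty$, we have $\liminf_{t\downarrow0}\varphi(t)=0$. Under $(C_p)$ it follows that $\Phi(0+)=0$, that $\Phi$ is increasing, and that $c_0=\lim_{t\downarrow0}\varphi(t)/t^p$ exists in $[0,\infty)$. We say that $(C_p^+)$ holds if $(C_p)$ holds and $c_0>0$.

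From now on, $X_1,\dots,X_n$ are independent Weibull-G variables with parameter matrix $A$, and $Y_1,\dots,Y_n$ are independent Weibull-G variables with parameter matrix $A^*$. All have the same baseline and the same $\beta$. Part (a) of the first lemma is the classical stop-loss criterion for increasing convex functions \cite[Section 4.A]{SS}.

\begin{lem}\label{lem:stop}
\textup{(a)} If $(C_p)$ holds and $L_p(A,c)\le L_p(A^*,c)$ for all $c\ge0$, then $X_{1:n}\ge_{hr}Y_{1:n}$.

\textup{(b)} If $(C_p^+)$ holds and $X_{1:n}\ge_{st}Y_{1:n}$, then $M_p(A)\le M_p(A^*)$.
\end{lem}

\begin{proof}
(a) We have $\Phi(z)=c_0z+\int_{(0,\infty)}(z-c)_+\,d\Phi'(c)$, where $d\Phi'$ is a nonnegative measure. By \eqref{eq:haz},
\[
x^{1-p}\,r_{X_{1:n}}(x)=c_0L_p(A,0)+\int_{(0,\infty)}L_p(A,c/x^p)\,d\Phi'(c).
\]
The same formula holds for $Y_{1:n}$ and $A^*$.

(b) As $t\downarrow0$, $H(t)/t^p\to c_0/p>0$. Divide $\sum\alpha_iH(\gamma_ix)\le\sum\alpha_i^*H(\gamma_i^*x)$ by $x^p$ and let $x\downarrow0$.
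\end{proof}

\begin{lem}\label{lem:base}
\textup{(a)} If $\beta\ge1$ and $w',w'',w'''\ge0$, then $(C_\beta)$ holds. If also $w'(0+)>0$, then $(C_\beta^+)$ holds.

\textup{(b)} If $F(t)=1-e^{-t^k}$ with $k>0$, then $(C_{k\beta}^+)$ holds for every $\beta>0$.
\end{lem}

\begin{proof}
Let $D=t\,d/dt$ and $u=Dw/w$. Then $\varphi=\beta uH$, and \eqref{eq:Cp} with $p=\beta$ reads $D^2\varphi\ge\beta D\varphi$. Differentiation gives
\[
D^2\varphi-\beta D\varphi=\beta H E_\beta,\qquad E_\beta=D^2u+\beta(3u-1)Du+\beta^2u^2(u-1).
\]

(a) Taking $\beta=1$ in this identity gives
\[
E_1=\frac{D^3w-D^2w}{w}=\frac{t^3w'''+2t^2w''}{w}\ge0.
\]
Since $w$ is convex and $w(0+)=0$, we have $u\ge1$ and $w'(0+)\le w(t)/t$. Since $w''$ is increasing,
\[
w'(t)^2-w'(0+)^2=2\int_0^tw'w''\le2w(t)w''(t).
\]
With $v=t^2w''/w$, this yields $2v\ge u^2-1$. Also $Du=v-u(u-1)$. Now $E_\beta-E_1=(\beta-1)B$, where
\begin{align*}
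B&=(3u-1)Du+(\beta+1)u^2(u-1)\\
&\ge(3u-1)v-u(u-1)^2\ \ge\ u(u^2-1)-u(u-1)^2\ \ge\ 0.
\end{align*}
Thus $E_\beta\ge0$. If $w'(0+)>0$, then $\varphi(t)/t^\beta\to\beta w'(0+)^\beta>0$.

(b) Let $k=1$. Then $u=t/(1-e^{-t})=y+y\coth y$ with $y=t/2$. For $y>0$ we have $y\coth y\ge1$ and
\[
(y\coth y)'=\frac{\sinh2y-2y}{2\sinh^2y}>0,\qquad (y\coth y)''=\frac{2(y\coth y-1)}{\sinh^2y}\ge0.
\]
Hence $u\ge1$, $Du\ge0$ and $D^2u=tu'+t^2u''\ge0$, so $E_\beta\ge0$. Moreover $\varphi(t)/t^\beta\to\beta$. For general $k$, the function $\varphi(t)$ is replaced by $k\varphi(t^k)$.
\end{proof}

\begin{lem}\label{lem:sec}
Let $p>0$ and $S(a,b)=(b^p-a^p)/(b-a)$ for $0<a<b$. Then
\[
\sup_{a<g<b}\frac{S(a,g)}{S(g,b)}=\kappa_p(a/b).
\]
\end{lem}

\begin{proof}
We have $S(a,b)=p(ab)^{(p-1)/2}\sigma(\frac12\log\frac ba)$, where $\sigma(y)=\sinh(py)/(p\sinh y)$. The quantity $y(\log\sigma)'(y)=py\coth(py)-y\coth y$ has the sign of $p-1$. Therefore
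\[
\frac{S(a,g)}{S(g,b)}=\Big(\frac ab\Big)^{(p-1)/2}\,\frac{\sigma(\frac12\log\frac ga)}{\sigma(\frac12\log\frac bg)}
\]
is increasing in $g$ for $p\ge1$ and decreasing for $p\le1$. Its supremum is $S(a,b)/(pb^{p-1})$ in the first case and $pa^{p-1}/S(a,b)$ in the second.
\end{proof}

\section{Results}

The results are stated under $(C_p)$ or $(C_p^+)$. By Lemma~\ref{lem:base}, one may take $p=\beta$ for the baselines of \cite{DG} when $\beta\ge1$, and for the exponential baseline when $\beta>0$. We begin with two components.

\subsection{Results for the smallest order statistic under one T-transform}

\begin{theorem}\label{thm:one}
Assume $(C_p)$ and let $A=A^*T_{i,j}^\lambda$. If $M_p(A)\le M_p(A^*)$, then $X_{1:n}\ge_{hr}Y_{1:n}$. Under $(C_p^+)$,
\[
X_{1:n}\ge_{hr}Y_{1:n}\iff X_{1:n}\ge_{st}Y_{1:n}\iff M_p(A)\le M_p(A^*).
\]
\end{theorem}

\begin{proof}
The columns other than $i$ and $j$ cancel in every comparison, so let $n=2$. If $\gamma_1^*=\gamma_2^*$, the two minima have the same distribution. Otherwise we use the chord bound of Edmundson and Madansky \cite{Mad}. Fix $c\ge0$, and let $a+bz$ be the affine function that agrees with $(z-c)_+$ at $(\gamma_1^*)^p$ and $(\gamma_2^*)^p$. Then $b\ge0$, and $a+bz\ge(z-c)_+$ between these points, in particular at $\gamma_1^p$ and $\gamma_2^p$. Since $\alpha_1+\alpha_2=\alpha_1^*+\alpha_2^*$,
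\[
L_p(A,c)\le a(\alpha_1+\alpha_2)+bM_p(A)\le a(\alpha_1^*+\alpha_2^*)+bM_p(A^*)=L_p(A^*,c).
\]
Both assertions now follow from Lemma~\ref{lem:stop}.
\end{proof}

The next theorem is the exact form of \cite[Theorem 1]{DG}. For $0<s<1$ and $m=(1+s)/2$, define
\[
\rho_p(s)=\begin{cases}
\dfrac{m^p-s^p}{1-m^p},&1\le p\le2,\\[3mm]
\dfrac{1-s^p+p(1-s)s^{p-1}}{1-s^p+p(1-s)},&0<p\le1\text{ or }p\ge2.
\end{cases}
\]
The two formulas agree at $p=1$ and $p=2$, where $\rho_1=1$ and $\rho_2(s)=(1+3s)/(3+s)$.

\begin{theorem}\label{thm:two}
Let $n=2$ and $s=\gamma_2^*/\gamma_1^*<1$. Then $A^*\in R_2^p$ if and only if $\alpha_1^*/\alpha_2^*\ge\rho_p(s)$. Under $(C_p)$ this inequality is sufficient for
\[
A\ll A^*\ \Rightarrow\ X_{1:2}\ge_{hr}Y_{1:2},
\]
and under $(C_p^+)$ it is also necessary.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:one} it suffices to prove the first assertion. Rescale so that $\underline\gamma^*=(1+d,1-d)$, and write $\underline\alpha^*=(a+b,a-b)$. Up to the order of its columns, $A^*T^\lambda_{1,2}$ has columns $(a\pm bt/d,\,1\pm t)$ with $t=|2\lambda-1|d\in[0,d]$. Hence $M_p(A^*T^\lambda_{1,2})=aE(t)+(b/d)O(t)$, where
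\[
E(t)=(1+t)^p+(1-t)^p,\qquad O(t)=t\{(1+t)^p-(1-t)^p\}.
\]
Since $O'>0$ on $(0,1)$, we have $A^*\in R_2^p$ if and only if
\begin{equation}\label{eq:EO}
-\frac b{ad}\le\frac{E(d)-E(t)}{O(d)-O(t)}\qquad\text{for all }0\le t<d.
\end{equation}

Put $t=\tanh v$. A direct calculation gives
\[
\frac{E'(t)}{O'(t)}=\frac{py}{y+p+1},\qquad y=\frac{\tanh((p-1)v)}{\tanh v},
\]
with $y+p+1>0$. For $k>0$, the logarithmic derivative of $\tanh(kv)/\tanh v$ is $2k/\sinh(2kv)-2/\sinh(2v)$, which has the sign of $1-k$. So $y$, and with it $E'/O'$, is increasing for $1\le p\le2$. It is decreasing for $p\ge2$, and also for $p<1$, where $y=-\tanh((1-p)v)/\tanh v$.

The right side of \eqref{eq:EO} is the $O'$-weighted mean of $E'/O'$ over $[t,d]$, so it is monotone in the same direction. For $1\le p\le2$, therefore, \eqref{eq:EO} is equivalent to its case $t=0$, namely
\[
(\alpha_1^*+\alpha_2^*)m^p\le\alpha_1^*+\alpha_2^*s^p.
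\]
For the other values of $p$ it is equivalent to its limit as $t\uparrow d$. This limit says that the derivative of $M_p(A^*T^\lambda_{1,2})$ at $\lambda=1$ is nonnegative:
\[
(\alpha_1^*-\alpha_2^*)(1-s^p)+p(1-s)(\alpha_1^*-\alpha_2^*s^{p-1})\ge0.
\]
Solving for $\alpha_1^*/\alpha_2^*$ gives $\rho_p(s)$ in both cases.
\end{proof}

\begin{example}\label{ex:one}
Take the exponential baseline, $\beta=2$ and $A^*=\left[\begin{smallmatrix}3&5\\3&1\end{smallmatrix}\right]$. The rows are oppositely ordered. Since $\rho_2(1/3)=3/5$, we nevertheless have $X_{1:2}\ge_{hr}Y_{1:2}$ for every $A\ll A^*$. This fails if $\alpha_1^*=3$ is replaced by any smaller number.
\end{example}

\begin{remark}\label{rem:reading}
In \cite[Theorem 1]{DG} similar ordering is imposed on $A=A^*T_{1,2}^\lambda$. This is equivalent to $A^*\in P_2$ unless $\lambda=1/2$. For $\lambda=1/2$ it must be imposed on $A^*$. Indeed, with the exponential baseline, $\beta=2$ and $A^*=\left[\begin{smallmatrix}1&4\\2&1\end{smallmatrix}\right]$, we get $M_2(A)=45/4>8=M_2(A^*)$, and the order fails. Also, in the hypotheses of their $n$-component theorems the two matrices are interchanged. We read all these statements in the direction of their Theorem 1 and Example 1.
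\end{remark}

\subsection{Results for the smallest order statistic under matrix majorization}

For $n\ge3$ we cannot proceed one T-transform at a time, because a doubly stochastic matrix need not be a product of T-transforms. Instead, we deduce each stop-loss inequality for $A^*Q$ from the Weibull inequality for a different matrix $A^*Q'$. Step 2 below is similar to the rounding device of Shmoys and Tardos \cite{ST} for assignment problems.

\begin{theorem}\label{thm:main}
Assume $(C_p)$. If $A^*\in R_n^p$ and $A\prec A^*$, then $X_{1:n}\ge_{hr}Y_{1:n}$. Under $(C_p^+)$, the following are equivalent for each fixed $A^*$:
\begin{enumerate}
\item $X_{1:n}\ge_{hr}Y_{1:n}$ for all $A\prec A^*$;
\item $X_{1:n}\ge_{st}Y_{1:n}$ for all $A\prec A^*$;
\item $A^*\in R_n^p$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stop}, it suffices to show that $L_p(A,c)\le L_p(A^*,c)$ when $A^*\in R_n^p$, $A=A^*Q$ and $c\ge0$. For a probability vector $q\in\mathbb R^n$ put
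\[
a(q)=\sum_jq_j\alpha_j^*,\qquad g(q)=\sum_jq_j\gamma_j^*,\qquad V(q)=a(q)\{g(q)^p-c\}.
\]
Let $e_1,\dots,e_n$ be the unit vectors. The sum of $a(q)$ over the columns of a doubly stochastic matrix is $\sum_j\alpha_j^*$. Hence $A^*\in R_n^p$ implies
\begin{equation}\label{eq:W}
\sum_{q\text{ column of }Q'}V(q)\le\sum_jV(e_j)\qquad\text{for every doubly stochastic }Q'.
\end{equation}

Let $q^{(1)},\dots,q^{(k)}$ be the columns of $Q$ on which $V>0$. Then
\[
L_p(A,c)=\sum_{i\le k}V(q^{(i)}),\qquad L_p(A^*,c)=\sum_jV(e_j)_+ .
\]
We may assume $k\ge1$. Define the loads $\ell_j=\sum_{i\le k}q_j^{(i)}\in[0,1]$, which sum to $k$. Call $j$ \emph{fractional} if $0<\ell_j<1$.

\emph{Step 1: the fractional indices can be made oppositely ordered.}
Suppose that $j\ne h$ are fractional, $\alpha_j^*\ge\alpha_h^*$ and $\gamma_j^*\ge\gamma_h^*$. Let $\delta=\min(1-\ell_j,\ell_h)$. In each $q^{(i)}$, move the mass $\delta q_h^{(i)}/\ell_h$ from coordinate $h$ to coordinate $j$. The vectors remain probability vectors and the loads remain in $[0,1]$. The positive numbers $a(q^{(i)})$ and $g(q^{(i)})^p-c$ do not decrease, so neither does $V(q^{(i)})$. At least one of $j,h$ ceases to be fractional, and the other loads are unchanged.

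After finitely many such moves we have
\begin{equation}\label{eq:after}
L_p(A,c)\le\sum_{i\le k}V(q^{(i)}),
\end{equation}
and the fractional indices $j_1,\dots,j_f$ can be listed so that
\begin{equation}\label{eq:anti}
\gamma_{j_1}^*<\dots<\gamma_{j_f}^*,\qquad\alpha_{j_1}^*>\dots>\alpha_{j_f}^* .
\end{equation}

\emph{Step 2: the unused mass is packed into new columns.}
Let $Z=\{j:\ell_j=0\}$. The number
\[
N=\sum_{r=1}^f(1-\ell_{j_r})=n-k-|Z|
\]
is a nonnegative integer. Partition $[0,N)$, from left to right, into intervals $I_{j_1},\dots,I_{j_f}$ of lengths $1-\ell_{j_1},\dots,1-\ell_{j_f}$, each closed on the left and open on the right. For $m=1,\dots,N$, define a probability vector $\pi^{(m)}$ as follows. If $j$ is fractional, $\pi_j^{(m)}$ is the length of $I_j\cap[m-1,m)$. Otherwise $\pi_j^{(m)}=0$.

Let $j(m)$ be the index with $m-1\in I_{j(m)}$. Every interval has length less than $1$, so $j(1),\dots,j(N)$ are distinct. The vector $\pi^{(m)}$ is supported on $j(m)$ and on indices that follow it in the list. By \eqref{eq:anti}, $a(\pi^{(m)})\le\alpha_{j(m)}^*$ and $g(\pi^{(m)})\ge\gamma_{j(m)}^*$. Consequently
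\begin{equation}\label{eq:charge}
-V(\pi^{(m)})\le\alpha_{j(m)}^*\big(c-(\gamma_{j(m)}^*)^p\big)_+=\big(-V(e_{j(m)})\big)_+ .
\end{equation}

\emph{Step 3: the Weibull inequality is applied.}
The $n$ vectors $q^{(1)},\dots,q^{(k)}$, $\pi^{(1)},\dots,\pi^{(N)}$ and $e_j$ $(j\in Z)$ are the columns of a doubly stochastic matrix $Q'$. The indices $j(m)$ are distinct and lie outside $Z$. So \eqref{eq:after}, \eqref{eq:W} and \eqref{eq:charge} give
\begin{align*}
L_p(A,c)&\le\sum_jV(e_j)-\sum_{m=1}^NV(\pi^{(m)})-\sum_{j\in Z}V(e_j)\\
&\le\sum_jV(e_j)+\sum_j\big(-V(e_j)\big)_+=L_p(A^*,c).\qedhere
\end{align*}
\end{proof}

The condition $A^*\in R_n^p$ involves neither the baseline nor the time $x$. We next reduce it to inequalities between pairs of columns. Write $A^{*[k]}$ for the $2\times kn$ matrix in which each column of $A^*$ occurs $k$ times.

\begin{theorem}\label{thm:region}
Let $p>0$. Then $P_n^p\subset R_n^p$. More precisely, $A^*\in P_n^p$ if and only if $A^{*[k]}\in R_{kn}^p$ for all $k\ge1$. If $(C_p^+)$ holds and $A^*\notin P_n^p$, then there are $k$ and $B\ll A^{*[k]}$ such that the minimum with parameter matrix $B$ does not dominate the minimum with parameter matrix $A^{*[k]}$, even in the usual stochastic order.
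\end{theorem}

\begin{proof}
Let $A^*\in P_n^p$, let $q$ be a probability vector, and put $g=g(q)$. We claim that
\begin{equation}\label{eq:cheb}
a(q)\,g^p\le\sum_jq_j\alpha_j^*(\gamma_j^*)^p.
\end{equation}
For $p=1$ this is Chebyshev's sum inequality. Equality holds if $\gamma_j^*=g$ on the support of $q$. Otherwise some of the $\gamma_j^*$ lie on each side of $g$. Whenever $\gamma_j^*<g<\gamma_i^*$, Lemma~\ref{lem:sec} gives
\[
\alpha_j^*S(\gamma_j^*,g)\le\alpha_j^*\kappa_p(\gamma_j^*/\gamma_i^*)S(g,\gamma_i^*)\le\alpha_i^*S(g,\gamma_i^*).
\]
Choose $\theta$ between the largest of the left sides and the smallest of the right sides. Then
\[
\alpha_j^*\{(\gamma_j^*)^p-g^p\}\ge\theta(\gamma_j^*-g)\qquad\text{for every }j.
\]
Averaging with the weights $q_j$ proves \eqref{eq:cheb}. Summing \eqref{eq:cheb} over the columns of a doubly stochastic matrix gives $A^*\in R_n^p$. Since $A^{*[k]}\in P_{kn}^p$, the same argument applies to $A^{*[k]}$.

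Now let $A^*\notin P_n^p$, say $\gamma_i^*>\gamma_j^*$ and $\alpha_i^*<\kappa_p(\gamma_j^*/\gamma_i^*)\alpha_j^*$. By Lemma~\ref{lem:sec} and continuity, there are positive integers $k_1,k_2$ such that $g=(k_1\gamma_i^*+k_2\gamma_j^*)/(k_1+k_2)$ satisfies $\alpha_i^*S(g,\gamma_i^*)<\alpha_j^*S(\gamma_j^*,g)$. Multiplying by $k_1(\gamma_i^*-g)=k_2(g-\gamma_j^*)$, we obtain
\[
k_1\alpha_i^*(\gamma_i^*)^p+k_2\alpha_j^*(\gamma_j^*)^p<(k_1\alpha_i^*+k_2\alpha_j^*)\,g^p.
\]
Let $k=\max(k_1,k_2)$. Form $B$ from $A^{*[k]}$ by replacing $k_1$ copies of column $i$ and $k_2$ copies of column $j$ by their common average. Then $M_p(B)>M_p(A^{*[k]})$.

The replaced columns lie on a line, so the replacement amounts to averaging the entries of a single vector. A vector majorized by another is obtained from it by finitely many T-transforms \cite[Lemma 2.B.1]{MOA}. Thus $B\ll A^{*[k]}$ and $A^{*[k]}\notin R_{kn}^p$. The last assertion follows from Lemma~\ref{lem:stop}(b).
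\end{proof}

Combining Lemma~\ref{lem:base} with Theorems~\ref{thm:main} and \ref{thm:region} gives the following result. Since $P_n\subset P_n^\beta$ for $\beta\ge1$, it contains Theorems 1--3 of \cite{DG}.

\begin{cor}\label{cor:main}
Suppose that $\beta\ge1$ and $w',w'',w'''\ge0$, or that $\beta>0$ and the baseline is exponential. If $A^*\in P_n^\beta$ and $A\prec A^*$, then $X_{1:n}\ge_{hr}Y_{1:n}$.
\end{cor}

\begin{example}
The matrix $\left[\begin{smallmatrix}8&7&6\\1&2&4\end{smallmatrix}\right]$ has oppositely ordered rows. It lies in $P_3^\beta$ for every $\beta\ge2$, because $\kappa_2(1/2)=3/4$ and $\kappa_2(1/4)=5/8$.

The two-component bound $\rho_p$ cannot be used in place of $\kappa_p$. Repeating the first column in Example~\ref{ex:one} gives $A^*=\left[\begin{smallmatrix}3&3&5\\3&3&1\end{smallmatrix}\right]$, in which every pair of columns lies in $R_2^2$. Here $M_2(A^*)=59$, whereas averaging the three columns gives $M_2(A)=539/9>59$.
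\end{example}

\begin{remark}
For similarly ordered $A^*$, the standard rearrangement argument allows the two rows to be weakly submajorized separately. Assume $(C_1)$, which follows from $(C_p)$ for any $p\ge1$. Let $A^*\in P_n$, $\underline\alpha\prec_w\underline\alpha^*$ and $\underline\gamma\prec_w\underline\gamma^*$. Since $\varphi$ is increasing and convex, $(\varphi(\gamma_ix))_i\prec_w(\varphi(\gamma_i^*x))_i$ \cite[5.A.2]{MOA}. With brackets denoting decreasing rearrangement, the rearrangement inequality and two Abel summations give
\[
\sum\alpha_i\varphi(\gamma_ix)\le\sum\alpha_{[i]}\varphi(\gamma_{[i]}x)\le\sum\alpha_{[i]}^*\varphi(\gamma_{[i]}x)\le\sum\alpha_{[i]}^*\varphi(\gamma_{[i]}^*x).
\]
So $X_{1:n}\ge_{hr}Y_{1:n}$. By Lemma~\ref{lem:base}, the condition $\beta\ge2$ in \cite[Theorem 3.2]{CKM} can therefore also be lowered to $\beta\ge1$.
\end{remark}

\subsection{Sharpness of the conditions on the baseline and the shape}

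\begin{theorem}\label{thm:base}
Fix the baseline, $\beta>0$ and $p>0$. The following are equivalent:
\begin{enumerate}
\item $(C_p)$ holds;
\item $X_{1:n}\ge_{hr}Y_{1:n}$ for all $n$, all $A^*\in P_n^p$ and all $A\prec A^*$;
\item $X_{1:2}\ge_{hr}Y_{1:2}$ whenever $A^*\in P_2^p$ and $A=A^*T_{1,2}^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:main} and \ref{thm:region} show that (1) implies (2), and (2) contains (3). Assume (3), and let $0<\varepsilon<t$. Take $\underline\gamma^*=(t+\varepsilon,t-\varepsilon)$ and $\underline\alpha^*=(\kappa,1)$, where
\[
\kappa=\kappa_p\Big(\frac{t-\varepsilon}{t+\varepsilon}\Big)=1-\frac{(p-1)\varepsilon}t+O(\varepsilon^2).
\]
Comparing the hazard rates at $x=1$ gives
\[
0\le\kappa\varphi(t+\varepsilon)+\varphi(t-\varepsilon)-(\kappa+1)\varphi(t)
=\varepsilon^2\Big\{\varphi''(t)-\frac{p-1}t\varphi'(t)\Big\}+o(\varepsilon^2).
\]
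Letting $\varepsilon\downarrow0$ yields \eqref{eq:Cp}.
\end{proof}

In particular, the conclusion of \cite{DG} holds on all of $P_n$ exactly when $\varphi$ is convex. For their class of baselines, no restriction on $\underline\alpha^*$ can compensate for $\beta<1$.

\begin{theorem}\label{thm:beta}
Let $0<\beta<1$, and let $A^*$ be any matrix whose second row is not constant. Then there are a smooth baseline with $w',w'',w'''\ge0$ and a T-transform $T$ such that $X_{1:n}\ge_{hr}Y_{1:n}$ fails for $A=A^*T$.
\end{theorem}

\begin{proof}
Unchanged columns cancel, so let $n=2$ and $\gamma_1^*>\gamma_2^*=c$. Put $v(t)=(t-c)_+^2$ and, for $t>c$,
\[
\varphi_0(t)=t(v^\beta)'(t)=2\beta t(t-c)^{2\beta-1}.
\]
For $A=A^*T_{1,2}^{1-\varepsilon}$ we have $\gamma_2=c+\varepsilon(\gamma_1^*-c)$. Hence there are constants $K,K'>0$ such that, for small $\varepsilon>0$,
\[
\alpha_1\varphi_0(\gamma_1)+\alpha_2\varphi_0(\gamma_2)-\alpha_1^*\varphi_0(\gamma_1^*)\ge K\varepsilon^{2\beta-1}-K'\varepsilon.
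\]
Since $2\beta-1<1$, we can fix $\varepsilon$ so that this is positive.

Let $\eta_\delta$ be a smooth probability density supported in $[0,\delta]$, and put $w_\delta(t)=\delta t+(v*\eta_\delta)(t)$. This is a smooth odds function whose first three derivatives are nonnegative. Let $\varphi_\delta=t(w_\delta^\beta)'$. As $\delta\downarrow0$, we have $\varphi_\delta(t)\to\varphi_0(t)$ for $t>c$, and $\varphi_\delta(c)=\beta(\delta c)^\beta\to0$. By \eqref{eq:haz}, $r_{X_{1:2}}(1)>r_{Y_{1:2}}(1)$ for small $\delta$.
\end{proof}

\section{Gompertz--Makeham distribution}

In this section the two samples consist of independent variables $X_i\sim GM(\alpha_i,\beta_i,\lambda)$ and $Y_i\sim GM(\alpha_i^*,\beta_i^*,\lambda)$. The matrices $A$ and $A^*$ have rows $\underline\alpha,\underline\beta$ and $\underline\alpha^*,\underline\beta^*$. Theorems 6--8 of \cite{DG} give the hazard rate order along chains of T-transforms within $P_n$. In contrast with the Weibull-G model for $\beta>1$, similar ordering turns out to be necessary here.

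\begin{theorem}
For a fixed $A^*$, the order $X_{1:n}\ge_{hr}Y_{1:n}$ holds for all $A\prec A^*$ if and only if $A^*\in P_n$. If $A=A^*T_{i,j}^\delta$ with $0<\delta<1$, it holds if and only if $(\alpha_i^*-\alpha_j^*)(\beta_i^*-\beta_j^*)\ge0$.
\end{theorem}

\begin{proof}
If $A\prec A^*$, then $\sum\alpha_i=\sum\alpha_i^*$. Thus
\[
r_{Y_{1:n}}(x)-r_{X_{1:n}}(x)=\sum_i\alpha_i^*\varphi(\beta_i^*x)-\sum_i\alpha_i\varphi(\beta_ix),\qquad\varphi(t)=e^t-1.
\]
This $\varphi$ belongs to the Weibull-G model with shape $1$ and $w(t)=\int_0^t(e^y-1)\,dy/y$, which satisfies $(C_1^+)$. By \eqref{eq:haz}, the hazard rate order holds in one model exactly when it holds in the other. The second assertion now follows from Theorem~\ref{thm:one} and the identity
\[
M_1(A^*)-M_1(A^*T_{i,j}^\delta)=2\delta(1-\delta)(\alpha_i^*-\alpha_j^*)(\beta_i^*-\beta_j^*).
\]
It gives the necessity in the first assertion. The sufficiency follows from Theorems~\ref{thm:main} and \ref{thm:region}.
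\end{proof}

\section{Conclusion}

For the baselines of Datta and Gupta, the hazard rate ordering of Weibull-G minima holds for $\beta\ge1$, under any doubly stochastic transformation, and on the region $P_n^\beta$, which is larger than $P_n$ when $\beta>1$. The threshold $\beta=1$ is sharp for this class. For a given baseline, the region $P_n^p$ is valid exactly when $t(w^\beta)'(t)$ is a convex function of $t^p$.

Under $(C_p^+)$, the exact region for each fixed $n$ is the Weibull region $R_n^p$. We have described it in closed form for $n=2$, for $p=1$, and when the columns may be repeated arbitrarily often. For fixed $n\ge3$ and $p\ne1$ we have no closed form. In that case $R_n^p$ contains $P_n^p$, and each pair of columns of a matrix in $R_n^p$ with unequal scale parameters must satisfy the inequality of Theorem~\ref{thm:two}.

\end{document}
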